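# Incentive Constrained Dynamic Programming: A Short Proof of Rustichini's Theorem, with Two Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

In an incentive constrained problem a plan is acceptable only if, at every date, its continuation utility is at least the value of an outside option. Rustichini characterised the value function as the limit of the iterates of a modified Bellman operator, started at the unconstrained value, and as the largest fixed point of that operator. We give a short, self-contained proof in his setting: compact feasible sets, an upper semicontinuous aggregator, and a convergence condition on the tails of plans. One upper limit, taken jointly in the state and the number of iterations, replaces the topology on paths, the maximum theorem and the theory of the unconstrained problem.

An example shows that the 1996 statement needs two corrections. Convergence holds if the outside option is jointly lower semicontinuous, or if the iterates are upper semicontinuous, as the original presupposes. Otherwise it can fail. And an upper semicontinuous fixed point lies below the value function if and only if it satisfies a transversality condition.

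## 1 Introduction

A planner who cannot commit must choose a plan that nobody will later wish to abandon. In addition to being feasible, the plan must offer at each date a continuation utility no smaller than a given function $D$ of the current state and action. Rustichini [11] showed that this problem can be solved on the original state space. He modifies the Bellman operator so that an action is available at a state only when the candidate value of that state covers $D$. His main result, theorem 3.6, makes three claims about the resulting operator $T$:

1. its iterates, started at the unconstrained value $J_0$, converge to the constrained value $J^*$;
2. $J^*$ is a fixed point;
3. no upper semicontinuous fixed point exceeds $J^*$ at any state.

Much of the work in [11] goes into showing that the iterates form a decreasing sequence of upper semicontinuous functions. This takes four steps:

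- upper semicontinuity of utility on a compact space of paths (lemma 2.11(ii));
- hemicontinuity of the path correspondences, followed by the maximum theorem (lemma 2.12);
- preservation of semicontinuity by $T$ (proposition 3.1);
- the Bellman equation for $J_0$, quoted from Streufert [14].

We show that when $D$ is lower semicontinuous all four steps can be omitted. It is enough to have an upper bound on the iterates. We take their upper limit as the number of iterations grows and the state varies near a given point. Compactness of the one-period feasible sets gives an action that supports this limit. Following such actions produces an incentive compatible plan, so the limit is at most $J^*$. Since every iterate is at least $J^*$, we obtain convergence, the fixed point property and the upper semicontinuity of $J^*$ together. Only elementary facts about compactness are used without proof.

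Two points in the statement have to be corrected. First, [11] defines $T$ on upper semicontinuous functions and asserts that $T$ preserves this class, but requires $D$ to be lower semicontinuous only in the action. The assertion can then fail, and so can claim 1. We prove claim 1 whenever the iterates remain in the class, and claim 2 whenever $J^*$ belongs to it. This covers every case in which these claims are meaningful in the terms of [11]. Second, claim 3 is false without a restriction on the fixed point. We prove it under a transversality condition that is also necessary. Our references to [11], and these corrections, concern the 1996 discussion paper; we have not compared it with the journal text.

### 1.1 Related work

The joint upper limit is the *half-relaxed limit* of Barles and Perthame [2], used by Barles and Souganidis [3] to prove convergence of monotone numerical schemes. Limits of this kind also appear in the average cost theory of Schäl [12] and of Feinberg, Kasyanov and Zadoianchuk [6]. Our contribution is to apply the device to $T$, on the states reachable at each date, and to observe how much of the argument then becomes unnecessary.

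The other two ingredients are known, and we prove them in full. Lemma 2.7 is lemma 2.11(i) of [11], where it is traced to Streufert [14]. Lemma 3.4 is the verification argument of lemma 3.8 of [11]. It is a scalar form of the self-generation principle of Abreu, Pearce and Stacchetti [1], with a transversality condition of the kind found in Stokey and Lucas [13].

Iteration from the first best was used in a contracting model by Thomas and Worrall [15]. Gozzi, Monte and Tessitore [7] give sufficient conditions for the dynamic programming principle under incentive constraints, while Marcet and Marimon [9] add multipliers to the state. For order-theoretic approaches to the Bellman equation see Kamihigashi [8], Bloise, Le Van and Vailakis [5], and Peng, Stachurski and Yang [10]. We know of no proof of the theorem at this level of generality other than the one in [11].

## 2 The problem and the assumptions

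The *state space* $S$ and the *action set* $A$ are Hausdorff spaces, and $X\equiv S\times A$. For $\mathbf x=(x_0,x_1,\dots)\in X^\infty$ we write $x_t=(s_t,a_t)$ and ${}_t\mathbf x\equiv(x_t,x_{t+1},\dots)$. Let $\mathbf R^*\equiv[-\infty,+\infty]$, with $\sup\emptyset\equiv-\infty$.

The data are nonempty sets $G(s)\subseteq A$ of feasible actions, a transition $F:X\to S$, a utility $U:X^\infty\to\mathbf R^*$, and an outside option $D:X\to\mathbf R^*$. The *feasible* and the *incentive compatible* sequences from $s$ are

$$\Phi(s)\equiv\{\mathbf x: s_0=s,\ a_t\in G(s_t),\ s_{t+1}=F(x_t)\text{ for all }t\},$$

$$\Psi(s)\equiv\{\mathbf x\in\Phi(s): U({}_t\mathbf x)\ge D(x_t)\text{ for all }t\}.$$

**Definition 2.1** *The unconstrained value is $J_0(s)\equiv\sup U(\Phi(s))$. The constrained value is $J^*(s)\equiv\sup U(\Psi(s))$.*

### 2.1 Assumptions

**Assumption 2.2** (A.1) *$F$ is continuous, and $G$ is upper hemicontinuous with compact values.*

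Given a nonempty compact set $K\subseteq S$, put $S_0\equiv K$ and

$$X_t\equiv\{(s,a):s\in S_t,\ a\in G(s)\},\qquad S_{t+1}\equiv F(X_t),\qquad P_t\equiv\prod_{i\ge t}X_i.$$

An upper hemicontinuous correspondence with compact values has a compact graph over any compact set (see Berge [4], chapter VI). Hence all the sets $S_t$ and $X_t$ are nonempty and compact.

**Assumption 2.3** (A.2) *There are an interval $V\subseteq\mathbf R^*$, containing $-\infty$ and the range of $U$, and an aggregator $W:X\times V\to V$, strictly increasing in its second argument, such that*

$$U(\mathbf x)=W(x_0,U({}_1\mathbf x)),\qquad W(x,-\infty)=-\infty.$$

*Moreover $U$ is first period separable: if $U(x,\mathbf y)\ge U(x',\mathbf y)$ for one $\mathbf y\in X^\infty$, then this holds for every $\mathbf y$.*

Write $W^{\mathbf x}_n(y)\equiv W(x_0,\dots W(x_{n-1},y)\dots)$, with $W^{\mathbf x}_0(y)\equiv y$. This function is strictly increasing in $y$, and

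$$U(x_0,\dots,x_{n-1},\mathbf y)=W_n^{\mathbf x}(U(\mathbf y)).\tag{2.1}$$

**Assumption 2.4** (A.3) *The aggregator is upper semicontinuous on $X\times V$.*

**Assumption 2.5** (A.4) *Every state has a compact neighbourhood $K$ for which $U$ is upper convergent, that is,*

$$\lim_{n\to\infty}\ \sup_{\mathbf y\in P_n}U(x_0,\dots,x_{n-1},\mathbf y)=U(\mathbf x)\quad\text{for every }\mathbf x\in P_0.$$

**Assumption 2.6** (A.5) *$D(s,a)$ is lower semicontinuous in $a$ for each fixed $s$.*

These are the assumptions of [11], under the same labels, except that we need neither lower convergence nor local compactness of $A$. The set written $Q^t(K,G(K))$ there contains our $X_t$, so the upper convergence assumed there implies ours.

### 2.2 An upper bound

From now on $\bar s$ is an arbitrary state, and $S_t$, $X_t$, $P_t$ are constructed from the neighbourhood $K$ of $\bar s$ given by (A.4).

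**Lemma 2.7** *Assume (A.1) to (A.4). For every $t$, the function $U$ attains a maximum $m_t$ on $P_t$.*

**Proof.** Fix $\mathbf z\in X^\infty$, and use (A.3) to choose $b_t$ maximising $W(\cdot,U(\mathbf z))$ on $X_t$. By first period separability, $b_t$ maximises $U(\cdot,\mathbf y)$ on $X_t$ for every $\mathbf y$. So by (2.1), replacing the coordinate $x_t$ of a sequence $\mathbf x\in P_0$ by $b_t$ never lowers its utility. Hence

$$U(\mathbf x)\le U(b_0,\dots,b_{n-1},{}_n\mathbf x)\quad\text{for every }n,$$

and (A.4), applied at $\mathbf b\equiv(b_0,b_1,\dots)$, gives $U(\mathbf x)\le U(\mathbf b)$. Take $\mathbf x=(b_0,\dots,b_{t-1},\mathbf y)$ with $\mathbf y\in P_t$, and cancel the strictly increasing function $W^{\mathbf b}_t$. This gives $U(\mathbf y)\le U({}_t\mathbf b)$. ∎

Since $\Phi(s)\subseteq P_t$ for $s\in S_t$, and $m_{t+1}$ is the utility of an element of $P_{t+1}$, we have

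$$J_0\le m_t\ \text{ on }S_t,\qquad W(\cdot,m_{t+1})\le m_t\ \text{ on }X_t.\tag{2.2}$$

Also, (A.4) now reads

$$\lim_n W_n^{\mathbf x}(m_n)=U(\mathbf x)\quad\text{for every }\mathbf x\in P_0.\tag{2.3}$$

## 3 The dynamic programming solution

Assumptions (A.1) to (A.5) are in force throughout this section.

### 3.1 The operator and its iterates

For any function $J:S\to V$, semicontinuous or not, define

$$(TJ)(s)\equiv\sup\{W((s,a),J(F(s,a))):a\in G(s),\ D(s,a)\le J(s)\}.\tag{3.4}$$

This is formula (3.11) of [11]. Raising $J$ raises the objective and relaxes the constraint, so $T$ is monotone. Let $J_{k+1}\equiv TJ_k$. Induction on $k$, using (2.2), gives

$$J_k\le m_t\ \text{ on }S_t,\quad\text{for all }k\text{ and }t.\tag{3.5}$$

As $\bar s$ is arbitrary and $[-\infty,m_0]\subseteq V$, the same induction shows that each $J_k$ takes values in $V$, so that the next iterate is defined.

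The lower bound is just as direct. If $\mathbf x\in\Psi(s)$, then ${}_1\mathbf x\in\Psi(F(x_0))$, and so

$$D(x_0)\le U(\mathbf x)\le J^*(s),\qquad U(\mathbf x)\le W(x_0,J^*(F(x_0))).$$

Thus $U(\mathbf x)\le(TJ^*)(s)$, which proves $J^*\le TJ^*$. Since $J^*\le J_0$ and $T$ is monotone, induction gives

$$J^*\le TJ^*\le J_k\quad\text{for every }k\ge1.\tag{3.6}$$

### 3.2 An example

The following example shows why the statement in [11] has to be corrected. Let

$$S=\{-1\}\cup[0,\infty),\qquad A=G(s)=[0,1],\qquad F(-1,a)=a,\qquad F(s,a)=2s\ \text{ for }s\ge0.$$

Payoffs are zero and the discount factor is one half: $U\equiv0$, $V=\mathbf R^*$ and $W(x,y)=y/2$. All the assumptions of [11] hold for any real function $D$ of the state alone.

(i) Let $D=1$ on $\{0\}\cup[1,\infty)$, and $D=0$ elsewhere. Every feasible sequence visits that set, so $J^*\equiv-\infty$. For $k\ge1$, however, $J_k$ equals $0$ on $\{-1\}\cup(0,2^{1-k})$ and $-\infty$ elsewhere. These iterates are not upper semicontinuous, and $\lim_kJ_k(-1)=0\ne J^*(-1)$.

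(ii) Let $D=1$ at the state $0$, and $D=0$ elsewhere. Then $J^*(0)=-\infty$, and $J^*=0$ elsewhere. So $J^*$ is not upper semicontinuous, and lies outside the domain on which [11] defines $T$.

(iii) Let $D\equiv0$, so that $J^*\equiv0$. Put $J'(-1)=1/2$, and $J'(s)=s$ for $s\ge0$. This is a continuous fixed point of $T$, and $J'\le J^*$ is false.

The last function promises utility that is postponed for ever. The next condition excludes this.

**Definition 3.1** *A function $J:S\to V$ satisfies the transversality condition if $\liminf_nW_n^{\mathbf x}(J(s_n))\le U(\mathbf x)$ for every feasible sequence $\mathbf x$.*

By (2.2) and (2.3), every $J\le J_0$ satisfies the condition. When $U$ is a discounted sum, so does every $J$ that is bounded above.

### 3.3 The main theorem

**Theorem 3.2** *Assume (A.1) to (A.5). Suppose that either (a) $D$ is lower semicontinuous on $X$, or (b) every $J_k$ is upper semicontinuous. Then*

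1. *$J_k$ decreases pointwise to $J^*$;*
2. *$J^*=TJ^*$, and $J^*$ is upper semicontinuous.*

*Moreover, under (A.1) to (A.5) alone,*

3. *if $J':S\to V$ is upper semicontinuous and $J'\le TJ'$, then $J'\le J^*$ if and only if $J'$ satisfies the transversality condition.*

**Proof.** We use two lemmata, both about the following notion.

**Definition 3.3** *A sequence of functions $v_t:S_t\to V$ is supported if, whenever $s\in S_t$ and $v_t(s)>-\infty$, there is a pair $x=(s,a)\in X_t$ with*

$$D(x)\le v_t(s)\le W(x,v_{t+1}(F(x))).\tag{3.7}$$

**Lemma 3.4** *Let $(v_t)$ be supported, and suppose that $\liminf_nW_n^{\mathbf x}(v_n(s_n))\le U(\mathbf x)$ for every $\mathbf x\in\Phi(\bar s)$. Then $v_0(\bar s)\le J^*(\bar s)$.*

**Proof.** We may assume $v_0(\bar s)>-\infty$. Starting at $s_0=\bar s$, choose $x_t=(s_t,a_t)$ as in (3.7) and put $s_{t+1}=F(x_t)$. Since $W(x_t,-\infty)=-\infty$, we have $v_{t+1}(s_{t+1})>-\infty$, so the construction continues and yields $\mathbf x\in\Phi(\bar s)$. By (3.7) the sequence $W_n^{\mathbf x}(v_n(s_n))$ is nondecreasing. Hence for every $t$

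$$W_t^{\mathbf x}(v_t(s_t))\le\lim_nW_n^{\mathbf x}(v_n(s_n))\le U(\mathbf x)=W_t^{\mathbf x}(U({}_t\mathbf x)).$$

Cancelling $W_t^{\mathbf x}$ gives $U({}_t\mathbf x)\ge v_t(s_t)\ge D(x_t)$. So $\mathbf x\in\Psi(\bar s)$ and $U(\mathbf x)\ge v_0(\bar s)$. ∎

Now define the joint upper limit of the iterates. For $s\in S_t$ let

$$\bar v_t(s)\equiv\inf_{n,N}\ \sup\{J_k(r):k\ge n,\ r\in N\cap S_t\},\tag{3.8}$$

where $n$ ranges over the positive integers and $N$ over the neighbourhoods of $s$. By (3.5), $\bar v_t\le m_t$. Directly from the definition,

$$\limsup_\alpha J_{k_\alpha}(r_\alpha)\le\bar v_t(s)\quad\text{for all nets with }k_\alpha\to\infty\text{ and }r_\alpha\to s\text{ in }S_t.\tag{3.9}$$

**Lemma 3.5** *Under (a), the sequence $(\bar v_t)$ is supported.*

**Proof.** Let $\bar v_t(s)>-\infty$. Consider the triples $\alpha=(n,N,c)$, with $n$ and $N$ as above and $c<\bar v_t(s)$ real. Direct them by letting $n$ and $c$ increase and $N$ shrink. For each $\alpha$, (3.8) provides $k_\alpha\ge n$ and $r_\alpha\in N\cap S_t$ with $J_{k_\alpha+1}(r_\alpha)>c$. By the definition of $T$ there is a pair $x_\alpha=(r_\alpha,a_\alpha)\in X_t$ such that

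$$D(x_\alpha)\le J_{k_\alpha}(r_\alpha),\qquad c<W(x_\alpha,y_\alpha),\qquad\text{where }y_\alpha\equiv J_{k_\alpha}(F(x_\alpha)).\tag{3.10}$$

The points $(x_\alpha,y_\alpha)$ lie in the compact set $X_t\times[-\infty,m_{t+1}]$, so a subnet converges to a point $(x,y)$ of this set. Since $r_\alpha\to s$, the state component of $x$ is $s$. Then

$$D(x)\le\bar v_t(s)\le W(x,y)\le W(x,\bar v_{t+1}(F(x))).$$

The first inequality follows from (3.10), (3.9) and the lower semicontinuity of $D$. The second follows from (3.10) and (A.3), because $c\to\bar v_t(s)$. The third holds because $F(x_\alpha)\to F(x)$ in $S_{t+1}$ along the subnet, so that $y\le\bar v_{t+1}(F(x))$ by (3.9). ∎

*Claims 1 and 2 under (a).* The sequence $(\bar v_t)$ is supported. Since $\bar v_n\le m_n$, (2.3) shows that it also meets the second hypothesis of lemma 3.4. Combining that lemma with (3.6) and (3.9),

$$J^*(\bar s)\le(TJ^*)(\bar s)\le\liminf_kJ_k(\bar s)\le\limsup_kJ_k(\bar s)\le\bar v_0(\bar s)\le J^*(\bar s).$$

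All the terms are therefore equal. As $\bar s$ is arbitrary, $J_k\to J^*=TJ^*$. Since $J^*\le J_k$ and $S_0$ is a neighbourhood of $\bar s$, we also have

$$\limsup_{r\to\bar s}J^*(r)\le\bar v_0(\bar s)=J^*(\bar s),$$

so $J^*$ is upper semicontinuous.

The special case $D\equiv-\infty$ of what we have proved says that $J_0=BJ_0$, where $B$ is the operator (3.4) without the incentive constraint. For an arbitrary $D$ it follows that $J_1\le BJ_0=J_0$. So the iterates always decrease.

*Claims 1 and 2 under (b).* The iterates are decreasing and upper semicontinuous, so $\bar v_t\le J_{n+1}$ on $S_t$ for every $n$. In the proof of lemma 3.5 we may therefore take $k_\alpha=n$ and $r_\alpha=s$. That proof then needs only (A.5) in place of (a), and (a) was used nowhere else.

*Claim 3.* If $J'\le J^*$, then $J'\le J_0$, and the transversality condition holds. Conversely, assume the condition, and let $J'(s)>-\infty$. The set

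$$\{a\in G(s):D(s,a)\le J'(s)\}$$

is nonempty because $J'\le TJ'$, and compact by (A.1) and (A.5). The objective in (3.4) is upper semicontinuous in $a$, since $W$ and $J'\circ F$ are upper semicontinuous and $W$ is increasing in its second argument. So the supremum is attained, at a pair $x=(s,a)$ with

$$D(x)\le J'(s)\le(TJ')(s)=W(x,J'(F(x))).\tag{3.11}$$

Lemma 3.4, applied to the restrictions of $J'$ to the sets $S_t$, gives $J'(\bar s)\le J^*(\bar s)$. The theorem is proved. ∎

The last argument also yields optimal policies, and it gives claim 2 under the original assumptions whenever $J^*$ lies in the original domain of $T$.

**Corollary 3.6** *Assume (A.1) to (A.5), and let $J^*$ be upper semicontinuous, as it is under (a) or (b). Then there is a stationary policy that is incentive compatible and optimal from every state at which $J^*>-\infty$, and $J^*=TJ^*$.*

**Proof.** By (3.6), the proof of claim 3 applies to $J'=J^*$. At each state with $J^*(s)>-\infty$ fix one action satisfying (3.11). The proof of lemma 3.4 shows that following these actions is incentive compatible and attains $J^*$.

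If $(TJ^*)(s)>J^*(s)$, there is a pair $x=(s,a)$ with $a\in G(s)$ and $D(x)\le J^*(s)<W(x,J^*(F(x)))$. In particular $J^*(F(x))>-\infty$. Then $x$, followed by an optimal sequence from $F(x)$, belongs to $\Psi(s)$ and has utility above $J^*(s)$, which is impossible. ∎

## 4 Conclusions

When the outside option is lower semicontinuous, the convergence of the iterates can be proved without first establishing any regularity or monotonicity for them. The bounds (3.5) and (3.6) are enough, because the joint upper limit inherits the one-period inequalities (3.7). The semicontinuity of the value function, the existence of optimal plans and the unconstrained Bellman equation are prerequisites in [11]. Here they come out of the proof.

The example marks the limits of the result. If the outside option is irregular in the state, there may be plans that satisfy the constraint for arbitrarily long times although none satisfies it for ever, and the iterates may then converge to the wrong function. Without transversality a fixed point may promise utility that no plan delivers.

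## References

[1] Abreu, D., D. Pearce and E. Stacchetti (1990), "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring", *Econometrica*, 58, 1041–1063.

[2] Barles, G. and B. Perthame (1987), "Discontinuous Solutions of Deterministic Optimal Stopping Time Problems", *RAIRO Modélisation Mathématique et Analyse Numérique*, 21, 557–579.

[3] Barles, G. and P. E. Souganidis (1991), "Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations", *Asymptotic Analysis*, 4, 271–283.

[4] Berge, C. (1963), *Topological Spaces*, Edinburgh, Oliver and Boyd.

[5] Bloise, G., C. Le Van and Y. Vailakis (2024), "Do Not Blame Bellman: It Is Koopmans' Fault", *Econometrica*, 92, 111–140.

[6] Feinberg, E. A., P. O. Kasyanov and N. V. Zadoianchuk (2012), "Average-Cost Markov Decision Processes with Weakly Continuous Transition Probabilities", arXiv:1202.4122.

[7] Gozzi, F., R. Monte and M. E. Tessitore (2018), "On the Dynamic Programming Approach to Incentive Constraint Problems", in *Control Systems and Mathematical Methods in Economics*, Springer.

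[8] Kamihigashi, T. (2014), "Elementary Results on Solutions to the Bellman Equation of Dynamic Programming: Existence, Uniqueness, and Convergence", *Economic Theory*, 56, 251–273.

[9] Marcet, A. and R. Marimon (2019), "Recursive Contracts", *Econometrica*, 87, 1589–1631.

[10] Peng, C., J. Stachurski and J. Yang (2026), "Dynamic Programming without Contractivity", arXiv:2606.12777.

[11] Rustichini, A. (1996), "Dynamic Programming Solution of Incentive Constrained Problems", CentER Discussion Paper 9697, Tilburg University; journal version in *Journal of Economic Theory*, 78 (1998), 329–354.

[12] Schäl, M. (1993), "Average Optimality in Dynamic Programming with General State Space", *Mathematics of Operations Research*, 18, 163–172.

[13] Stokey, N. L. and R. E. Lucas, with E. C. Prescott (1989), *Recursive Methods in Economic Dynamics*, Harvard University Press.

[14] Streufert, P. A. (1992), "An Abstract Topological Approach to Dynamic Programming", *Journal of Mathematical Economics*, 21, 59–88.

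[15] Thomas, J. and T. Worrall (1994), "Foreign Direct Investment and the Risk of Expropriation", *Review of Economic Studies*, 61, 81–108.
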